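# Patterns and Random Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Santhanam and Madiman stated that every Ewens code for patterns has at least linear worst-case redundancy. They also stated that a suitable Ewens code loses at most $\log\log n/\log n$ per symbol on any length-$n$ pattern with fewer than $n/\log n$ distinct symbols. This note gives an elementary proof of their theorem. For large $n$ ($n\ge2^{71}$ suffices), the upper bound follows in a few lines from a random coloring of the alphabet, and one code serves all such patterns. A separate argument of under a page proves it, with binary logarithms, for every $n\ge3$; it is false for $n=2$. The counting argument previously given for the bound is shown not to reach it.

## I. INTRODUCTION

When a sample is short compared with its alphabet, it is natural to discard the names of the symbols and record only which positions agree. Information theorists call this record the pattern of the sample [1], and statisticians study it as an exchangeable random partition [2]. Santhanam and Madiman [3] used this correspondence to ask how well the Ewens distributions of population genetics [4] compress patterns. Their main theorem says that these distributions do badly in the worst case, but well when few distinct symbols occur.

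The difficulty in the second assertion is that a pattern probability is a sum over all ways of naming the symbols, in an alphabet of any size. The following inequality disposes of that sum.

*Observation 1:* If a length-$n$ pattern $\psi$ has $m$ symbols, occurring $a_1,\dots,a_m$ times, then every i.i.d. source $p$ satisfies
$$p(\psi)\le m^m\prod_{j=1}^m\Big(\frac{a_j}{n}\Big)^{a_j}.$$

Section III proves the observation by coloring the alphabet at random. One application of Stirling's formula then gives the theorem for large $n$, with no enumeration of set partitions and no parameter fitted to the pattern. Since [3] specifies no threshold on $n$, the section also gives an independent, somewhat longer proof for every $n\ge3$. It ends by showing why the earlier argument does not suffice.

Section IV gives a direct proof of the other theorem of [3], which concerns exchangeable random graphs. We first fix notation and review earlier work in Section II.

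## II. PRELIMINARIES

### A. The statistical approach

The pattern of a sequence replaces each letter by its rank in order of first appearance. Throughout, $\psi$ has length $n$, symbols $[m]=\{1,\dots,m\}$ and multiplicities $a_1,\dots,a_m$. Logarithms are binary, and $L=\log n$.

We write $p(\psi)$ for the probability that an i.i.d. sample from $p$ has pattern $\psi$. For upper bounds it suffices to treat discrete $p$, because replacing a diffuse part by $K$ new equal atoms changes $p(\psi)$ by at most $n^2/K$.

The Ewens distribution with parameter $\theta>0$ is
$$q_\theta(\psi)=\frac{\theta^m}{\theta^{(n)}}\prod_{j=1}^m(a_j-1)!,\qquad \theta^{(n)}=\theta(\theta+1)\cdots(\theta+n-1).$$
Its worst-case redundancy is $R(q_\theta)=\sup_p\max_\psi\log\big(p(\psi)/q_\theta(\psi)\big)$.

We use Stirling's formula in the following form [5, Ch. XII]: for $x>0$,
$$\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^x e^{\mu(x)},$$
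where $\mu$ is positive and decreasing. Since $\theta^{(n)}=\Gamma(n+\theta)/\Gamma(\theta)$ and $(1+\theta/n)^n\le e^\theta$, it gives
$$a!\ge\sqrt{2\pi a}\,\Big(\frac ae\Big)^a,\qquad \theta^{(n)}\le\Big(\frac ne\Big)^n e^\theta\Big(1+\frac n\theta\Big)^{\theta-1/2}.\tag{1}$$

### B. The universal compression approach

Let $\varphi_i$ be the number of symbols occurring $i$ times. Counting the patterns with the same multiplicities as $\psi$ gives
$$p(\psi)\le\frac1{n!}\prod_i (i!)^{\varphi_i}\varphi_i!.\tag{2}$$
The proof sketched in [3] combines (2) with the choice $\theta=m/L$. Santhanam, Sarwate and Woo [6, Theorem 1] carry out this calculation for sufficiently large $n$ and a wider range of $m$. At $m\sim n/L$, their inequality (9) gives $(2+o(1))(\log L)/L$ per symbol, which is twice the bound stated in [3]. The device of multiplying two probabilities in the lower bound below also appears in [6].

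Hutter [7, Proposition 1] compares an Ewens-type code for sequences with the maximum likelihood $\prod_j(a_j/n)^{a_j}$. The Stirling calculation in (4) below is essentially his. Observation 1 is what makes it applicable to patterns.

### C. The computer science approach

A random coloring gives $m$ unknown distinct objects $m$ prescribed colors with probability $m^{-m}$, however large the set containing them. This is the idea behind the color-coding method of Alon, Yuster and Zwick [8]. Here the objects are the letters that occur in the sample.

## III. PATTERNS AND EWENS CODES

*Theorem 1 (stated in [3]):* For all $n\ge1$ and $\theta>0$,
$$R(q_\theta)\ge\log\max\left(\prod_{i=1}^{n-1}\Big(1+\frac i\theta\Big),\ \prod_{i=1}^{n-1}\Big(1+\frac\theta i\Big)\right)\ge n-1.$$
If $n\ge3$ and $\psi$ has $m<n/\log n$ distinct symbols, then there is a $\theta>0$ such that, for every i.i.d. source $p$ over any alphabet,
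$$\frac1n\log\frac{p(\psi)}{q_\theta(\psi)}\le\frac{\log\log n}{\log n}.\tag{3}$$
For $n\ge2^{71}$, the value $\theta=n/(4\log n)$ serves all these patterns.

The condition $n\ge3$ is necessary. For $n=2$ the right side of (3) is zero, while a constant source has $p(11)=1>q_\theta(11)$.

### A. The lower bound

A constant source gives $11\cdots1$ probability one. Uniform sources on growing alphabets give $12\cdots n$ probability tending to one. The two products in the theorem are $1/q_\theta(11\cdots1)$ and $1/q_\theta(12\cdots n)$, which proves the first inequality. Since $(1+i/\theta)(1+\theta/i)\ge4$, the larger product is at least $2^{n-1}$. ∎

### B. The upper bound by random coloring

*Proof of Observation 1:* Give each letter $x$ an independent uniform color $c(x)\in[m]$, independently of the sample $X_1,\dots,X_n$. Let $E$ be the event that $c(X_i)=\psi_i$ for all $i$.

Given any sample with pattern $\psi$, the event $E$ has probability $m^{-m}$. Given the coloring, the colors $c(X_i)$ are i.i.d. with some law $w$, so $E$ has probability $\prod_jw_j^{a_j}$. This product is largest at $w_j=a_j/n$. Hence
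$$m^{-m}p(\psi)\le \Pr(E)\le\prod_j(a_j/n)^{a_j}.\qquad∎$$

*Proof of (3) for $n\ge2^{71}$:* Apply in turn Observation 1, the bounds (1), and the AM–GM inequality $\prod_j a_j\le(n/m)^m$. For every $\theta>0$,
$$\begin{aligned}
\frac{p(\psi)}{q_\theta(\psi)}
&\le\Big(\frac m\theta\Big)^m\frac{\theta^{(n)}}{n^n}\prod_j\frac{a_j^{a_j+1}}{a_j!}\\
&\le\Big(\frac m\theta\Big)^m\Big(e+\frac{en}\theta\Big)^\theta\prod_j\sqrt{\frac{a_j}{2\pi}}
\ \le\ \Big(\frac{mn}{2\pi\theta^2}\Big)^{m/2}\Big(e+\frac{en}\theta\Big)^\theta.
\end{aligned}\tag{4}$$
Take $\theta=n/(4L)$, so that $m<4\theta$. For $L\ge71$, the right side is at most
$$\big[(8L/\pi)^2\,e\,(1+4L)\big]^\theta\le L^{4\theta}=L^{n/L}.$$
This is (3). ∎

### C. The upper bound at every length

To reach every $n\ge3$, we replace the coloring by repeated removal of the most frequent symbol. Removing one block at a time is familiar from the stick-breaking description of the Ewens distribution [9]. Put $k=n/m$.

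*Lemma 1:* If $n\ge4(m-1)$, then $\big(p(\psi)/q_1(\psi)\big)^2\le4n\,(m!)^2(k/4)^m$.

*Proof:* Order the multiplicities so that $a_1\le\dots\le a_m$, and put $s_j=a_1+\dots+a_j$. Then $s_j\le ja_j$ and $s_j\le jk$.

Let $P_j$ be the supremum, over all sources, of the probability of a pattern with multiplicities $a_1,\dots,a_j$. Thus $P_1=1$. For $j\ge2$, sum over the letter $x$ that fills the $j$th block. Conditioned on avoiding $x$, the other positions are still i.i.d., so
$$P_j\le P_{j-1}\sup_p\sum_xp(x)^{a_j}(1-p(x))^{s_{j-1}}\le P_{j-1}\max_{0\le u\le1}u^{a_j-1}(1-u)^{s_{j-1}}.$$
Since $1/q_1(\psi)=s_1\prod_{j\ge2}s_j\binom{s_j-1}{a_j-1}$, it follows that
$$\frac{p(\psi)}{q_1(\psi)}\le s_1\prod_{j=2}^m s_jb_j,\qquad b_j=\max_{0\le u\le1}\binom{s_j-1}{a_j-1}u^{a_j-1}(1-u)^{s_{j-1}}.$$
The maximum is attained at $u=(a_j-1)/(s_j-1)$.

We claim that $s_{j-1}s_jb_j^2\le j^2k/4$. If $a_j=1$ then $b_j=1$, and if $a_j=2$ then $b_j=(1+1/s_{j-1})^{-s_{j-1}}\le1/2$. In both cases
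$$s_{j-1}s_jb_j^2\le j(j-1)\le j^2\,\frac{m-1}m\le \frac{j^2k}4.$$
If $a_j\ge3$, Stirling's formula gives $b_j^2\le(s_j-1)/\big(2\pi(a_j-1)s_{j-1}\big)$, so
$$s_{j-1}s_jb_j^2\le\frac{(jk)(ja_j)}{2\pi(a_j-1)}\le\frac{3j^2k}{4\pi}<\frac{j^2k}4.$$
This proves the claim. Multiplying over $j$ and using $s_1\le k$, we get
$$\Big(\frac{p(\psi)}{q_1(\psi)}\Big)^2\le s_1n\prod_{j=2}^m s_{j-1}s_jb_j^2\le kn\,(m!)^2(k/4)^{m-1}.\qquad∎$$

*Proof of (3) for all $n\ge3$:* Suppose first that $n\ge16$, so that $k>L\ge4$. Take $\theta=m/2$. By (1),
$$\Big(\frac{q_1(\psi)}{q_\theta(\psi)}\Big)^2=\Big(\frac{\theta^{(n)}}{\theta^m\,n!}\Big)^2\le\Big(\frac{4e}{m^2}\Big)^m\frac{(2k+1)^{m-1}}{2\pi n}.$$
Lemma 1 and the inequalities $9\le2k+1\le9k/4$ now give
$$\Big(\frac{p(\psi)}{q_\theta(\psi)}\Big)^2\le\frac{2c_m}{9\pi}\,k^{2m},\qquad c_m=\Big(\frac{m!}{m^m}\Big)^2\Big(\frac{9e}4\Big)^m.$$
The ratio $c_{m+1}/c_m=(9e/4)(1+1/m)^{-2m}$ is decreasing, and first falls below one at $m=5$. Thus $c_m\le c_5<13<9\pi/2$, and $p(\psi)/q_\theta(\psi)\le k^m$. The left side of (3) is therefore at most $(\log k)/k$. This is at most $(\log L)/L$, because $k>L>e$.

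Now suppose that $3\le n\le15$. Then either $m=1$, or $m=2$ and $n\ge5$, or $m=3$ and $n\ge10$. If $m=1$, any small enough $\theta$ works, since $q_\theta(\psi)\to1$ as $\theta\to0$ and the right side of (3) is positive.

In the other two cases take $\theta=1$. Lemma 1 bounds the squared ratio by $n^3/4$ and $n^4/12$ respectively, and each is at most $2^n$ in its range. The left side of (3) is then at most $1/2$, and $1/2\le(\log L)/L$ for $2\le L\le4$. ∎

### D. Comparison with the counting argument

The proof of Theorem 1 is now complete. One family of examples shows why the earlier argument had to be replaced.

For a large integer $k$, let $m=\lfloor(2^k-1)/k\rfloor$ and $n=km$. Then $L\sim k$, $L<k$, and $m<n/L<2^k/k\le m+1$. Thus (3) requires $p(\psi)/q_\theta(\psi)<k^{m+1}$. Let every symbol of $\psi$ occur $k$ times, and let $p$ be uniform on $m$ letters. From $n!\ge(n/e)^n$ and $k!\le e\sqrt k\,(k/e)^k$ we get
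$$\frac{p(\psi)}{q_1(\psi)}=\frac{m!\,n!}{m^n((k-1)!)^m}\ge m!\,\Big(\frac{\sqrt k}e\Big)^m.\tag{5}$$

*The choice $\theta=m/L$ violates (3).* Here $\theta\ge1$, so $q_1(\psi)/q_\theta(\psi)\ge\theta^{-m}$. By (5),
$$p(\psi)/q_\theta(\psi)\ge(L\sqrt k/e^2)^m=k^{(3/2-o(1))m}.$$

*The bound (2) does not yield (3) for any $\theta$.* Use $\theta+i\ge2\sqrt{\theta i}$ for $1\le i\le2m-2$, and $\theta+i\ge i$ for larger $i$. Together with $(2m-2)!\le4^{m-1}((m-1)!)^2$, this gives
$$\frac{q_1(\psi)}{q_\theta(\psi)}\ge\frac{2^{m-1}}{k\,m!}\qquad\text{for all }\theta>0.\tag{6}$$
The right side of (2) equals $m!\,k^mq_1(\psi)$. Its ratio to $q_\theta(\psi)$ is therefore at least $(2k)^{m-1}$, which exceeds $k^{m+1}$ for large $k$.

*The best asymptotic constant in (3) is $1/2$.* Taking $\theta=n/(L\log L)$ in (4) bounds the left side of (3) by $(1/2+o(1))(\log L)/L$, uniformly over sources and over patterns with $m<n/L$. Conversely, (5) and (6) give $p(\psi)/q_\theta(\psi)\ge k^{(1/2-o(1))m}$ in the examples above, uniformly in $\theta$.

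## IV. PATTERNS AND EXTREMAL RANDOM GRAPHS

Following [3], associate with an i.i.d. sequence the graph $G$ on $\mathbb N$ that joins $i\ne j$ when $X_i=X_j$. The graph and the pattern determine each other, and the law $\lambda$ of $G$ is exchangeable. The next result is deduced in [3] from a theorem of Diaconis and Janson [10, Theorem 5.5]. The standard argument that ergodic measures are extreme proves it directly.

*Theorem 2 (stated in [3]):* For every i.i.d. source, $\lambda$ is an extreme point of the set of laws of exchangeable random graphs on $\mathbb N$.

*Proof:* Suppose that $\lambda=t\nu+(1-t)\nu'$, where $\nu,\nu'$ are exchangeable and $0<t<1$. Fix a graph $H$ on $[r]$, and cut $\mathbb N$ into consecutive blocks of $r$ vertices. Let $F_N$ be the fraction of the first $N$ blocks that induce $H$, with vertices read in order.

Under $\lambda$ the induced graphs are i.i.d., so $F_N\to\lambda(G|_{[r]}=H)$ almost surely. Since $\nu\le\lambda/t$, the same limit holds $\nu$-almost surely. Exchangeability gives $\mathbb E_\nu F_N=\nu(G|_{[r]}=H)$ for every $N$. By bounded convergence, $\nu(G|_{[r]}=H)=\lambda(G|_{[r]}=H)$. As $r$ and $H$ were arbitrary, $\nu=\lambda$, and hence $\nu'=\lambda$. ∎
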